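\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\HS}{\mathcal{L}_2}

\title{\bf Uniform Consistency with Negative Controls:\\ A Short Proof from the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative controls make it possible to estimate causal functions when a confounder is not observed. \citet{singh} estimates such functions by two stages of kernel ridge regression and proves $\sup$ norm rates for the confounding bridge and for four treatment effects. I give a short, self-contained proof of these rates. A single lemma covers every regression in the procedure, including the one whose regressors are estimated. It follows from rearranging the normal equations and computing one second moment. Markov's inequality replaces operator concentration, and no rate for kernel ridge regression or conditional mean embeddings is imported. The argument covers the full range of smoothness, spectral decay, and sample size ratios, and it lets the two stages share observations.
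\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{confounding bridge} is a function that stands in for the outcome regression when some confounder $U$ is missing from the data. Suppose that, besides an outcome $Y$, a treatment $D$, and covariates $X$, we record a negative control treatment $Z$ and a negative control outcome $W$. The bridge $h_0$ solves $\E[Y-h_0(D,X,W)|D,X,Z]=0$, and its averages over $(X,W)$ are counterfactual means \citep{miao}. \citet{singh} estimates $h_0$ in a reproducing kernel Hilbert space (RKHS) by a kernel version of two stage least squares. The main results of that paper, its Theorems 3 and 4, are uniform rates for the bridge and for the resulting treatment effects.

For example, in Singh's application $D$ is the number of cigarettes a mother smokes per day, $Y$ is birth weight, and $U$ is income. Education plays the role of $Z$, and birth order is part of $W$. A uniform rate controls the error in the dose response at all levels of smoking at once.

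The original proof for the bridge passes through two intermediate ridge solutions and sixteen auxiliary results. It imports an operator concentration bound from \citet{fischer} and a rate for the first stage from \citet{sxg}. In this note, I replace that argument with one lemma whose proof takes less than a page.

{\bf Conceptual.} Each step of the estimator solves normal equations $(\hat T+\rho)\hat\beta=\hat S$, whose population version is $T\beta=S$. With the deterministic operator $R=(T+\rho)^{-1}$, these two equations give
\begin{equation}\label{eq:key}
\hat\beta-\beta=-\rho R\beta+R(\hat S-S)-R(\hat T-T)\hat\beta .
\end{equation}
The identity holds however $(\hat S,\hat T)$ were constructed. First stage error is therefore just one more contribution to the error in these two moments, and it needs no separate theory.

{\bf Technical.} The operators $R(\hat S-S)$ and $R(\hat T-T)$ obey the same bound. Consistency in RKHS norm already calls for that bound to vanish, so the occurrence of $\hat\beta$ on the right of~\eqref{eq:key} can be absorbed on the left at no further cost. This is why a second moment suffices. I never bound the inverse of a random operator, and I introduce no intermediate estimator.

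{\bf Statistical.} I recover both regimes of Singh's Theorem 3, its corollary on sample reuse, and all four parts of his Theorem 4, for the same estimators and the same tuning. The lemma also allows his exponent $c+3$ to be lowered to $c+1$.

After reviewing the literature in Section~\ref{sec:related}, I set out the model in Section~\ref{sec:problem}, the estimators in Section~\ref{sec:algorithm}, and the theorems in Section~\ref{sec:consistency}. The whole proof for the bridge is Appendix~\ref{app:bridge}. Appendices~\ref{app:id} and~\ref{app:effects} carry it over to treatment effects. Appendix~\ref{app:finite}, which the theorems do not use, adds exponential tail bounds.

\section{Related work}\label{sec:related}

Identification by a bridge function is due to \citet{miao}, and \citet{singh} extends it to the four estimands below. Appendix~\ref{app:id} is a condensed form of their argument. The two stage estimator descends from \citet{ssg} and was proposed for negative controls by \citet{singh} and \citet{mastouri}.

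Later analyses sharpen or extend the rates. The closest is \citet[Appendix E.2]{bozkurtb}, who revisit the same bridge estimator along the lines that \citet{bozkurta} develop for a treatment bridge. \citet{xu} treat a single proxy. For instrumental variables, \citet{meunier} and \citet{baquet} obtain $\mathbb{L}_2$ rates under link conditions, with independent samples in the two stages. This literature builds on the single stage theory of \citet{fischer} and its extension to conditional mean embeddings \citep{li}. It already contains bounds in which the first stage error is divided by the second stage penalty rather than its square, which is the source of the exponent $c+1$, and it allows smoothness up to $c=3$. I claim neither refinement as new. My contribution is the proof.

The ingredients have precedents as well. The bias bound is that of \citet{sz05}. \citet{caponnetto} control the preconditioned covariance error in Hilbert--Schmidt norm and then apply a Neumann series; my absorption step is the familiar equivalent from the perturbation theory of linear systems. \citet{sv} and \citet{lob} linearize kernel ridge regression and kernel instrumental variable regression in RKHS norm for the purpose of inference. \citet{mourtada} avoid matrix concentration by a different route, based on exchangeability, for the prediction risk of single stage ridge regression. What I add is the observation that~\eqref{eq:key}, applied directly with estimated regressors, handles the entire negative control procedure.

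\section{Learning problem}\label{sec:problem}

\subsection{Treatment effects}

Write $Y^{(d)}$ for the potential outcome under treatment $d$, assumed integrable. The data come from a population $\PP$, and $\tilde\PP$ is a second population of interest.

\begin{definition}[Treatment effects]
The dose response, its version under distribution shift, the conditional dose response, and the heterogeneous treatment effect are
\begin{align*}
\theta_0^{ATE}(d)&=\E[Y^{(d)}], & \theta_0^{DS}(d)&=\E_{\tilde\PP}[Y^{(d)}],\\
\theta_0^{ATT}(d,d')&=\E[Y^{(d')}|D=d], & \theta_0^{CATE}(d,v)&=\E[Y^{(d)}|V=v].
\end{align*}
\end{definition}

For $\theta_0^{CATE}$ the covariates are $(V,X)$, and this pair takes the place of $X$ in the causal assumptions and in everything that concerns the bridge.

\subsection{Negative control identification}

The conclusions concern every value of $d$ and $v$. As in \citet{singh}, conditional laws are therefore computed from fixed densities $f$, and assumptions about them hold pointwise in the conditioning variables. I abbreviate $\E[\,\cdot\,|D=d,X=x,Z=z]$ to $\E[\,\cdot\,|d,x,z]$. The first assumption is Singh's Assumption 1 with its exclusion restrictions substituted in.

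\begin{assumption}[Negative controls]\label{as:nc}
(i) $Y=Y^{(d)}$ when $D=d$. (ii) Given $(U,X)$, the collection $(\{Y^{(d)}\},W)$ is independent of $(D,Z)$. (iii) $f(d,z|u,x)>0$ wherever $f(u,x)>0$.
\end{assumption}

\begin{assumption}[Confounding bridge]\label{as:bridge}
(i) Some function $h_0$ satisfies $\E[Y|d,x,z]=\E[h_0(d,x,W)|d,x,z]$. (ii) For each $(d,x)$, if $\E[q(U)|d,x,z]=0$ for all $z$, then $q(U)=0$ almost surely given $(d,x)$.
\end{assumption}

\begin{assumption}[Distribution shift]\label{as:shift}
The law of $(D,X,Z)$ under $\tilde\PP$ is absolutely continuous with respect to its law under $\PP$, and the populations share the law of $(Y,W)$ given $(D,X,Z)$. Assumptions~\ref{as:nc} and~\ref{as:bridge}(ii) apply to both populations.
\end{assumption}

\begin{remark}[Reading of the causal assumptions]
I have made explicit two things that the identification proof in \citet[Appendix C]{singh} uses. First, completeness holds within each stratum $(d,x)$, as in \citet{miao}.\footnote{Completeness pooled across strata would not identify the effects. Let $X,Z,W$ be constant, let $U$ be a fair bit, let $D$ equal $U$ flipped with probability $1/4$, and let $Y^{(d)}=U$. Pooled completeness holds and $h_0(d)=1/4+d/2$, whereas $\theta_0^{ATE}(d)=1/2$.} Second, the causal model applies to $\tilde\PP$, since a condition on observed variables alone cannot determine counterfactual means in that population. Neither point plays any role in Theorem~\ref{thm:bridge}.
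\end{remark}

\begin{proposition}[Identification]\label{prop:id}
Under Assumptions~\ref{as:nc} and~\ref{as:bridge} with $h_0$ bounded, and under Assumption~\ref{as:shift} in the case of $\theta_0^{DS}$,
\begin{align*}
\theta_0^{ATE}(d)&=\E[h_0(d,X,W)], & \theta_0^{DS}(d)&=\E_{\tilde\PP}[h_0(d,X,W)],\\
\theta_0^{ATT}(d,d')&=\E[h_0(d',X,W)|D=d], & \theta_0^{CATE}(d,v)&=\E[h_0(d,v,X,W)|V=v].
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:id}.

\subsection{RKHS background}

\textbf{Operators.} All Hilbert spaces are real and separable, and $\HS(\cK,\cF)$ is the space of Hilbert--Schmidt operators from $\cK$ to $\cF$. An unadorned norm of an operator is its Hilbert--Schmidt norm, so $\|AB\|\le\|A\|_{op}\|B\|\le\|A\|\|B\|$. The operator $u\otimes v$ sends $w$ to $\langle v,w\rangle u$ and has norm $\|u\|\|v\|$. I identify $\HS(\mathbb{R},\cF)$ with $\cF$. Constants $C$ may change from line to line but do not depend on sample sizes or penalties.

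\textbf{Averages.} If $\zeta_1,\dots,\zeta_N$ are i.i.d.\ copies of a square integrable random element $\zeta$ of a Hilbert space, then the cross terms vanish on expanding the square, and
\begin{equation}\label{eq:var}
\E\Big\|\frac1N\sum_{i=1}^N\zeta_i-\E\zeta\Big\|^2=\frac{\E\|\zeta-\E\zeta\|^2}{N}\le\frac{\E\|\zeta\|^2}{N}.
\end{equation}

\textbf{Smoothness and spectral decay.} Let $\Phi$ be a bounded random element of $\cF$. The operator $T=\E[\Phi\otimes\Phi]$ has eigenvalues $\eta_1\ge\eta_2\ge\dots\ge0$, whose sum is $\E\|\Phi\|^2$. For $b\ge1$ and $c\in(1,3]$, call $\beta\in\HS(\cK,\cF)$ \textit{$(b,c)$-regular for $\Phi$} if
\begin{equation}\label{eq:regular}
\eta_j\le Cj^{-b}\quad\text{and}\quad \beta=T^{\frac{c-1}{2}}g\ \text{ for some }g\in\HS(\cK,\cF).
\end{equation}
These are the effective dimension and source conditions of \citet{singh}, who takes $c\le2$.\footnote{His Assumptions 8--11 state the source condition in this form. His main text uses a series form, which translates as follows. If $e_j$ are orthonormal eigenvectors of $T$ with $\eta_j>0$, then $\varphi_j=\eta_j^{-1/2}\langle e_j,\cdot\rangle$ are the $\mathbb{L}_2$-orthonormal eigenfunctions of the kernel integral operator, with the same eigenvalues. A series $\sum_jf_j\varphi_j$ with $f_j\in\cK$ and $\sum_j\|f_j\|^2/\eta_j^c<\infty$ is the map $\beta^*$ obtained from $g=\sum_j\eta_j^{-c/2}e_j\otimes f_j$.}

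\section{Algorithm}\label{sec:algorithm}

\subsection{RKHS construction}

Give each of $D,V,X,W,Z$ an RKHS with feature map $\phi$. Several arguments indicate a tensor product, as in $\phi(d,x)=\phi(d)\otimes\phi(x)$. The bridge is modeled as an element of $\cH=\cH_{\mathcal D}\otimes\cH_{\mathcal X}\otimes\cH_{\mathcal W}$, in which $h(d,x,w)=\langle h,\phi(d,x,w)\rangle$.

\begin{assumption}[Regularity]\label{as:reg}
The variables $D,V,X,W,Z$ take values in Polish spaces, their kernels are continuous and bounded, and $Y$ is bounded.
\end{assumption}

The feature maps are then continuous and the RKHSs are separable. Fix $\kappa$ that bounds $|Y|$ and the norms of all the features and products of features used below. In particular $\|h\|_\infty\le\kappa\|h\|$ on $\cH$. Bounded features are Bochner integrable, so expectations pass through inner products. When $h_0\in\cH$, Assumption~\ref{as:bridge}(i) thus reads
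\begin{equation}\label{eq:reduced}
\E[Y|d,x,z]=\langle h_0,\mu(d,x,z)\rangle,\qquad \mu(d,x,z):=\phi(d,x)\otimes\E[\phi(W)|d,x,z].
\end{equation}
Let $\nu$, $\tilde\nu$, $\nu_1(d)$, and $\nu_2(v)$ be the means of $\phi(X,W)$ under $\PP$, $\tilde\PP$, $\PP(\cdot|d)$, and $\PP(\cdot|v)$. In the same way, Proposition~\ref{prop:id} reads
\begin{equation}\label{eq:rep}
\begin{aligned}
\theta_0^{ATE}(d)&=\langle h_0,\phi(d)\otimes\nu\rangle, &\quad \theta_0^{DS}(d)&=\langle h_0,\phi(d)\otimes\tilde\nu\rangle,\\
\theta_0^{ATT}(d,d')&=\langle h_0,\phi(d')\otimes\nu_1(d)\rangle, &\quad \theta_0^{CATE}(d,v)&=\langle h_0,\phi(d,v)\otimes\nu_2(v)\rangle.
\end{aligned}
\end{equation}

Three conditional expectation operators appear:
$$
E_0f=\E[f(W)|(D,X,Z)=\cdot\,],\quad E_1f=\E[f(X,W)|D=\cdot\,],\quad E_2f=\E[f(X,W)|V=\cdot\,].
$$
When they are Hilbert--Schmidt between the corresponding RKHSs, the reproducing property $\langle f,E_\ell^*\phi(\cdot)\rangle=(E_\ell f)(\cdot)$ gives
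\begin{equation}\label{eq:cme}
\E[\phi(W)|d,x,z]=E_0^*\phi(d,x,z),\qquad \nu_1(d)=E_1^*\phi(d),\qquad \nu_2(v)=E_2^*\phi(v).
\end{equation}

\subsection{Generalized regression loss}

Given regressors $\hat\Phi_i\in\cF$, responses $\Psi_i\in\cK$, and a penalty $\rho>0$, the ridge regression $\hat\beta$ minimizes
$$
\frac1N\sum_{i=1}^N\|\Psi_i-\beta^*\hat\Phi_i\|^2+\rho\|\beta\|^2
$$
over $\beta\in\HS(\cK,\cF)$. The loss is a strongly convex quadratic, so $\hat\beta$ is the unique solution of the normal equations
\begin{equation}\label{eq:normal}
(\hat T+\rho)\hat\beta=\hat S,\qquad \hat T=\frac1N\sum_{i=1}^N\hat\Phi_i\otimes\hat\Phi_i,\qquad \hat S=\frac1N\sum_{i=1}^N\hat\Phi_i\otimes\Psi_i .
\end{equation}

The data are $n$ i.i.d.\ draws of $(D,X,W,Z)$ and $m$ i.i.d.\ draws of $(Y,D,X,Z)$ from $\PP$. For $\theta_0^{DS}$, there are also $\tilde n$ i.i.d.\ draws of $(X,W)$ from $\tilde\PP$. The samples may depend on one another in any way.

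\begin{algorithm}[Estimators of \citealp{singh}]\label{alg}
Run the following ridge regressions, where $\hat\mu(d,x,z):=\phi(d,x)\otimes\hat E_0^*\phi(d,x,z)$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Estimator & Regressor & Response & Sample size & Penalty\\
\midrule
$\hat E_0$ & $\phi(D,X,Z)$ & $\phi(W)$ & $n$ & $\lambda_0$\\
$\hat h$ & $\hat\mu(D,X,Z)$ & $Y$ & $m$ & $\xi$\\
$\hat E_1$ & $\phi(D)$ & $\phi(X,W)$ & $n$ & $\lambda_1$\\
$\hat E_2$ & $\phi(V)$ & $\phi(X,W)$ & $n$ & $\lambda_2$\\
\bottomrule
\end{tabular}
\end{center}
Obtain each $\hat\theta$ from~\eqref{eq:rep} by substituting $\hat h$ for $h_0$, sample means of $\phi(X,W)$ for $\nu$ and $\tilde\nu$, and $\hat E_1^*\phi(d)$ and $\hat E_2^*\phi(v)$ for $\nu_1(d)$ and $\nu_2(v)$.
\end{algorithm}

Singh's Algorithms 1 and 2 express these estimators through kernel matrices. The analysis needs only~\eqref{eq:normal}.

\section{Consistency}\label{sec:consistency}

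\subsection{Confounding bridge}

The remaining two assumptions correspond to Singh's Assumptions 6 and 7.

\begin{assumption}[Conditional expectation operator $\ell\in\{0,1,2\}$]\label{as:op}
$E_\ell$ is Hilbert--Schmidt and $(b_\ell,c_\ell)$-regular for the regressor of $\hat E_\ell$ in Algorithm~\ref{alg}.
\end{assumption}

\begin{assumption}[Smoothness and spectral decay for the bridge]\label{as:h}
$h_0$ belongs to $\cH$ and is $(b,c)$-regular for $\mu(D,X,Z)$.
\end{assumption}

\begin{theorem}[Consistency of confounding bridge]\label{thm:bridge}
Let Assumptions~\ref{as:bridge}(i), \ref{as:reg}, \ref{as:op} with $\ell=0$, and~\ref{as:h} hold. Fix $a>0$ and $\tau\ge c+1$. Take $\lambda_0=n^{-\frac{1}{c_0+1/b_0}}$ and $n\ge m^{\frac{a(c_0+1/b_0)}{c_0-1}}$.
\begin{enumerate}
\item If $a\le\frac{\tau}{c+1/b}$ and $\xi=m^{-\frac a\tau}$, then $\|\hat h-h_0\|_\infty=O_p\big(m^{-\frac12\frac{a(c-1)}{\tau}}\big)$.
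\item If $a\ge\frac{\tau}{c+1/b}$ and $\xi=m^{-\frac1{c+1/b}}$, then $\|\hat h-h_0\|_\infty=O_p\big(m^{-\frac12\frac{c-1}{c+1/b}}\big)$.
\end{enumerate}
In both cases the rate equals $\xi^{\frac{c-1}2}$, and it also holds in the norm of $\cH$.
\end{theorem}

The proof is in Appendix~\ref{app:bridge}. The choice $\tau=c+3$ gives Theorem 3 of \citet{singh}. The choice $\tau=c+1$ gives a faster rate in the first regime and reaches the second regime with fewer first stage observations.

When $n=m$, one may take $a=(c_0-1)/(c_0+1/b_0)$. This is less than one, so the first regime applies. With $\tau=c+3$, the resulting statement is Singh's Corollary 1.

\begin{corollary}[Reusing samples]
Under the assumptions of Theorem~\ref{thm:bridge}, let both stages use the same $n$ observations, with $\lambda_0$ as above and $\xi=n^{-\frac{c_0-1}{\tau(c_0+1/b_0)}}$. Then $\|\hat h-h_0\|_\infty=O_p\big(n^{-\frac12\frac{c_0-1}{c_0+1/b_0}\frac{c-1}{\tau}}\big)$.
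\end{corollary}

\subsection{Treatment effects}

\begin{theorem}[Consistency of treatment effects]\label{thm:effects}
Let Assumptions~\ref{as:nc} and~\ref{as:bridge} hold, together with the conditions of either case of Theorem~\ref{thm:bridge}. Take $\lambda_\ell=n^{-\frac1{c_\ell+1/b_\ell}}$.
\begin{enumerate}
\item $\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty=O_p\big(\xi^{\frac{c-1}2}+n^{-\frac12}\big)$.
\item Under Assumption~\ref{as:shift}, $\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty=O_p\big(\xi^{\frac{c-1}2}+\tilde n^{-\frac12}\big)$.
\item Under Assumption~\ref{as:op} with $\ell=1$, $\|\hat\theta^{ATT}-\theta_0^{ATT}\|_\infty=O_p\big(\xi^{\frac{c-1}2}+n^{-\frac12\frac{c_1-1}{c_1+1/b_1}}\big)$.
\item Under Assumption~\ref{as:op} with $\ell=2$, $\|\hat\theta^{CATE}-\theta_0^{CATE}\|_\infty=O_p\big(\xi^{\frac{c-1}2}+n^{-\frac12\frac{c_2-1}{c_2+1/b_2}}\big)$.
\end{enumerate}
\end{theorem}

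The proof is in Appendix~\ref{app:effects}. Theorem 4 of \citet{singh} is the case $\tau=c+3$ and $a=(c+3)/(c+1/b)$, in which $\xi^{\frac{c-1}2}=m^{-\frac12\frac{c-1}{c+1/b}}$.

\section{Conclusion}

The uniform rates for kernel negative control estimators follow from the normal equations and the variance of an average. The argument is short because the theorems measure error through the RKHS norm and assume $c>1$. In that setting, the bound that controls the noise also controls the random design. The argument does not address the $\mathbb{L}_2$ rates or the misspecified targets studied in later work.

\appendix

\section{Identification proof}\label{app:id}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Fix a treatment value $t$. Put $\epsilon=Y^{(t)}-h_0(t,X,W)$ and $q(u,x)=\E[\epsilon|U=u,X=x]$. By Assumption~\ref{as:nc}(ii),
$$
\E[\epsilon|d,x,z]=\E[q(U,x)|d,x,z].
$$
At $d=t$, the left side is zero for all $z$ by Assumptions~\ref{as:nc}(i) and~\ref{as:bridge}(i). Completeness then gives $q(U,x)=0$ almost surely given $D=t$ and $X=x$. By Assumption~\ref{as:nc}(iii) and Bayes' rule, the laws of $U$ given $(t,x)$, given $x$, and given $(d,x,z)$ have the same null sets. Hence $\E[\epsilon|d,x,z]=0$ for every $d$.

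Averaging over $(D,X,Z)$ gives $\E[\epsilon]=0$ and $\E[\epsilon|D=d]=0$. When the covariates are $(V,X)$, it also gives $\E[\epsilon|V=v]=0$. These are the formulas for $\theta_0^{ATE}$, $\theta_0^{ATT}$, and $\theta_0^{CATE}$. The bridge equation involves only the law of $(Y,W)$ given $(D,X,Z)$, so under Assumption~\ref{as:shift} the same $h_0$ solves it in $\tilde\PP$. The formula for $\theta_0^{ATE}$, applied in that population, is the formula for $\theta_0^{DS}$.
\end{proof}

\section{Confounding bridge consistency proof}\label{app:bridge}

\subsection{Regression lemma}

\begin{lemma}[Ridge regression with estimated regressors]\label{lem}
Let $(\Phi_i,\Psi_i)_{i\le N}$ be i.i.d.\ copies of $(\Phi,\Psi)\in\cF\times\cK$, where $\|\Phi\|,\|\Psi\|\le\kappa$. Suppose $\E[\Psi|\Phi]=\beta^*\Phi$, where $\beta$ is $(b,c)$-regular for $\Phi$. Let $\hat\Phi_1,\dots,\hat\Phi_N$ be arbitrary random elements of $\cF$, put $r=\max_i\|\hat\Phi_i-\Phi_i\|$, and let $\hat\beta$ solve~\eqref{eq:normal} with a deterministic penalty $\rho\in(0,1]$. If
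\begin{equation}\label{eq:growth}
\rho\to0,\qquad \rho\ge N^{-\frac1{c+1/b}},\qquad r=O_p\big(\rho^{\frac{c+1}2}\big)
\end{equation}
as $N\to\infty$, then $\|\hat\beta-\beta\|=O_p\big(\rho^{\frac{c-1}2}\big)$.
\end{lemma}

\begin{proof}
Write $s=\frac{c-1}2\in(0,1]$, $T=\E[\Phi\otimes\Phi]$, $S=\E[\Phi\otimes\Psi]$, $R=(T+\rho)^{-1}$, and
$$
\Delta=\|R(\hat S-S)\|+\|R(\hat T-T)\|.
$$

\begin{enumerate}
\item Normal equations.

Iterated expectations give $S=T\beta$. Together with~\eqref{eq:normal}, this yields
$$
(T+\rho)(\hat\beta-\beta)=-\rho\beta+(\hat S-S)-(\hat T-T)\hat\beta,
$$
which becomes~\eqref{eq:key} on applying $R$. Since $t^s\rho^{1-s}\le t+\rho$ for $t\ge0$, we have $\|\rho R\beta\|=\|\rho RT^sg\|\le\rho^s\|g\|$. Thus
$$
\|\hat\beta-\beta\|\le\rho^s\|g\|+\Delta\big(1+\|\beta\|+\|\hat\beta-\beta\|\big),
$$
and therefore
\begin{equation}\label{eq:absorb}
\Delta\le\tfrac12\quad\Longrightarrow\quad\|\hat\beta-\beta\|\le2\rho^s\|g\|+2(1+\|\beta\|)\Delta .
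\end{equation}
Because $\rho^s\to0$, it suffices to show that $\Delta=O_p(\rho^s)$.

\item Second moment.

For any integer $J\ge1$, $\sum_{j>J}\eta_j\le CJ^{1-b}$. This follows by comparison with an integral if $b>1$, and from $\sum_j\eta_j\le\kappa^2$ if $b=1$. Taking $J=\lceil\rho^{-1/b}\rceil$,
\begin{equation}\label{eq:moment}
\E\|R\Phi\|^2=\sum_j\frac{\eta_j}{(\eta_j+\rho)^2}\le\frac J\rho+\frac{CJ^{1-b}}{\rho^2}\le C\rho^{-1-1/b}.
\end{equation}

\item Bound on $\Delta$.

Let $\Delta_0$ be the value of $\Delta$ when each $\hat\Phi_i$ is replaced by $\Phi_i$. This replacement moves $\hat S$ by at most $\kappa r$ and $\hat T$ by at most $2\kappa r+r^2$. Since $\|R\|_{op}\le1/\rho$,
\begin{equation}\label{eq:swap}
\Delta\le\Delta_0+(3\kappa r+r^2)/\rho .
\end{equation}
The last term is $O_p(\rho^s)$ by~\eqref{eq:growth}. The two terms of $\Delta_0$ are the norms of centered averages of i.i.d.\ copies of $(R\Phi)\otimes\Psi$ and $(R\Phi)\otimes\Phi$, both of which have norm at most $\kappa\|R\Phi\|$. By~\eqref{eq:var}, \eqref{eq:moment}, and $1/N\le\rho^{c+1/b}$,
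$$
\E\Delta_0^2\le\frac{C}{N\rho^{1+1/b}}\le C\rho^{2s}.
$$
Markov's inequality gives $\Delta_0=O_p(\rho^s)$. \qedhere
\end{enumerate}
\end{proof}

Inequality~\eqref{eq:swap} holds for every realization of the data. For this reason, the $\hat\Phi_i$ may be fitted on the same observations as $\hat\beta$.

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:bridge}]
Whenever Assumption~\ref{as:op} holds for $\ell$, \eqref{eq:cme} shows that Lemma~\ref{lem} applies to $\hat E_\ell$, with $r=0$ and $\rho=\lambda_\ell=n^{-1/(c_\ell+1/b_\ell)}$. Hence
\begin{equation}\label{eq:stage1}
\|\hat E_\ell-E_\ell\|=O_p\Big(n^{-\frac12\frac{c_\ell-1}{c_\ell+1/b_\ell}}\Big).
\end{equation}
For $\ell=0$, this is $O_p(m^{-a/2})$.

For the second stage, take $\Phi=\mu(D,X,Z)$, $\Psi=Y$, and $\beta=h_0$, and let $\hat\Phi_i$ be $\hat\mu$ evaluated at the $i$th second stage observation. By~\eqref{eq:reduced} and Assumption~\ref{as:h}, we are in the setting of Lemma~\ref{lem} with $N=m$ and $\rho=\xi$. In both cases of the theorem,
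$$
\xi=\max\big\{m^{-\frac a\tau},\,m^{-\frac1{c+1/b}}\big\},
$$
which gives the first two conditions in~\eqref{eq:growth}. Since $\tau\ge c+1$, it also gives $m^{-a/2}\le\xi^{\tau/2}\le\xi^{(c+1)/2}$. The third condition follows, because $\hat\mu(d,x,z)-\mu(d,x,z)=\phi(d,x)\otimes(\hat E_0-E_0)^*\phi(d,x,z)$ and so
$$
r\le\kappa^2\|\hat E_0-E_0\|=O_p(m^{-a/2}).
$$
Lemma~\ref{lem} now gives $\|\hat h-h_0\|_\infty\le\kappa\|\hat h-h_0\|=O_p\big(\xi^{\frac{c-1}2}\big)$.
\end{proof}

\section{Treatment effect consistency proof}\label{app:effects}

\begin{proof}[Proof of Theorem~\ref{thm:effects}]
By~\eqref{eq:rep}, each estimand at each argument has the form $\langle h_0,u\otimes\omega\rangle$, where $u$ is a feature, $\omega$ is one of $\nu,\tilde\nu,\nu_1(d),\nu_2(v)$, and $\|u\|,\|\omega\|\le\kappa$. The estimator is $\langle\hat h,u\otimes\hat\omega\rangle$. By the Cauchy--Schwarz inequality,
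\begin{equation}\label{eq:cs}
|\hat\theta-\theta_0|\le\kappa^2\|\hat h-h_0\|+\kappa\|\hat h\|\,\|\hat\omega-\omega\|.
\end{equation}
Theorem~\ref{thm:bridge} gives $\|\hat h-h_0\|=O_p(\xi^{(c-1)/2})$, and hence $\|\hat h\|=O_p(1)$. For $\nu$ and $\tilde\nu$, \eqref{eq:var} and Markov's inequality show that $\|\hat\omega-\omega\|$ is $O_p(n^{-1/2})$ and $O_p(\tilde n^{-1/2})$, respectively. For $\nu_\ell$ with $\ell\in\{1,2\}$, \eqref{eq:cme} gives $\|\hat\omega-\omega\|\le\kappa\|\hat E_\ell-E_\ell\|$, to which~\eqref{eq:stage1} applies. None of these bounds depends on $(d,d',v)$, so the four claims follow on taking suprema.
\end{proof}

\section{Finite sample bounds}\label{app:finite}

The appendices of \citet{singh} also record bounds with logarithmic dependence on the failure probability. The proof above gives such bounds once Markov's inequality is replaced by Bernstein's inequality for vectors \citep[Lemma 2]{sz07}. That inequality says that if $\zeta_i$ are i.i.d.\ in a separable Hilbert space with $\|\zeta_i\|\le M$ and $\E\|\zeta_i\|^2\le\sigma^2$, then for $\delta\in(0,1)$, with probability at least $1-\delta$,
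\begin{equation}\label{eq:bern}
\Big\|\frac1N\sum_{i=1}^N\zeta_i-\E\zeta_1\Big\|\le\frac{2M\log(2/\delta)}N+\sqrt{\frac{2\sigma^2\log(2/\delta)}N}.
\end{equation}

\begin{proposition}[Exponential tails]\label{prop:finite}
In the setting of Lemma~\ref{lem}, without assuming~\eqref{eq:growth}, let $\delta\in(0,1)$ and
$$
\varepsilon=\frac{\log(4/\delta)}{\sqrt{N\rho^{1+1/b}}}+\frac r\rho .
$$
There is a constant $C_*\ge1$, independent of $N$, $\rho$, $\delta$, and the $\hat\Phi_i$, such that with probability at least $1-\delta$,
$$
\varepsilon\le1/C_*\quad\Longrightarrow\quad\|\hat\beta-\beta\|\le C_*\big(\rho^{\frac{c-1}2}+\varepsilon\big).
$$
\end{proposition}

\begin{proof}
Apply~\eqref{eq:bern} at level $\delta/2$ to each of the two averages in $\Delta_0$. We may take $M=\kappa^2/\rho$ and, by~\eqref{eq:moment}, $\sigma^2=C\rho^{-1-1/b}$. If $\varepsilon\le1$, then $r\le1$ and $N\rho^{1+1/b}\ge1$, so $1/(N\rho)\le(N\rho^{1+1/b})^{-1/2}$. Hence~\eqref{eq:swap} gives $\Delta\le C\varepsilon$, and~\eqref{eq:absorb} completes the proof.
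\end{proof}

Now take the setting of Theorem~\ref{thm:bridge}, with $m$ large enough that $\log(4/\delta)\,\xi^{(c-1)/2}$ is below a sufficiently small constant. Applying Proposition~\ref{prop:finite} to the two stages in turn gives, with probability at least $1-2\delta$,
$$
\|\hat h-h_0\|\le C\xi^{\frac{c-1}2}+C\log(4/\delta)\left\{\frac1{\sqrt{m\xi^{1+1/b}}}+\frac1\xi\,n^{-\frac12\frac{c_0-1}{c_0+1/b_0}}\right\}\le C\log(4/\delta)\,\xi^{\frac{c-1}2}.
$$
The corresponding bounds for treatment effects follow from~\eqref{eq:cs}, using~\eqref{eq:bern} for the two sample means and Proposition~\ref{prop:finite} with $r=0$ for $\hat E_1$ and $\hat E_2$.

\end{document}
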